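# Nonparametric Regression With Hierarchical Copulas: Minimax Rates and a Root-$n$ Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating a conditional distribution in three nonparametric copula models: nested Archimedean copulas, simplified vines, and aggregation trees. The structure is known, the dimension is fixed, and the margins are unknown and continuous. In a nested Archimedean model whose generators have bounded derivatives, the rate is $n^{-1/2}$ if every internal node has a response below it. This holds uniformly over central covariate values, and over all response values under a lower-tail condition or after trimming that tail. For every other tree, with Hölder smoothness $s\ge1$, the rate is that of a univariate regression. For vines and aggregation trees whose pair-copula densities have such smoothness and are bounded away from zero, the rate is univariate if the covariates form a substructure, and bivariate otherwise.

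*Keywords:* Archimedean copula, conditional distribution, curse of dimensionality, estimating equation, vine

## 1. Introduction

One copula model for a response $Y\in\mathbb R^d$ and covariates $X\in\mathbb R^p$ yields estimators of conditional means (Noh et al., 2013), quantiles (Kraus and Czado, 2017), and solutions of general estimating equations (Nagler and Vatter, 2024). A parametric copula gives the rate $n^{-1/2}$, but can be badly misspecified (Dette et al., 2014). An unrestricted copula of smoothness $s$ leaves us with the uniform rate $(\log n/n)^{s/(2s+p)}$ of ordinary nonparametric regression (Stone, 1982).

Nagler and Vatter (2024) expect the benefits of their approach to come from models between these extremes. They name simplified vines, nested Archimedean copulas and aggregation trees, and support the first by simulation. In this paper, we find the minimax rate for all three, for every structure and every split into responses and covariates. For a large class of nested Archimedean models, making all components nonparametric costs nothing in the rate.

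As an illustration, let $Y$ be scalar, and let $(Y,X)$ have continuous margins and an Archimedean copula with a smooth, strict generator. Write $H$ and $H_X$ for the distribution functions of $(Y,X)$ and $X$. Then

$$\Pr(Y\le y\mid X=x)=\Pr\{H(Y,X)\le H(y,x)\mid H(Y,X)\le H_X(x)\le H_X(X)\}.\tag{1}$$

The right side conditions on an event of positive probability, so it can be estimated by counting. No bandwidth is needed, however large $p$ is.

In general, the rate is governed by an effective dimension $\kappa$. It equals $n^{-1/2}$ if $\kappa=0$, and $(\log n/n)^{s/(2s+\kappa)}$ otherwise.

| Model | Condition on the structure | $\kappa$ if it holds | $\kappa$ otherwise |
|---|---|---|---|
| Nested Archimedean | every internal node has a response below it | 0 | 1 |
| Simplified vine | the covariates form a sub-vine | 1 | 2 |
| Aggregation tree | the covariates form a subtree | 1 | 2 |

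The table assumes a known structure, continuous margins, central covariate values, and the derivative and positivity bounds of Appendix A. Entries with $\kappa>0$ require $s\ge1$. The first row requires a lower-tail condition, unless that tail is trimmed.

Section 2 defines the models and Section 3 gives examples. Section 4 states the results, and Section 5 compares them with earlier work. Assumptions and proofs are in Appendices A and B.

## 2. Regression with hierarchical copulas

### 2.1 Conditional distributions and estimating equations

We observe $n$ *iid* copies of $Z=(Y,X)\in\mathbb R^m$, where $m=d+p$ and $d,p\ge1$. The distribution function $H$ has continuous margins $F_j$ and copula $C$, and $U_j=F_j(Z_j)$. Let $\mathcal X$ be the index set of the covariates. A set used as a subscript denotes a subvector or margin, and $\partial_B$ differentiates once in each coordinate of $B$. With $u_j=F_j(z_j)$, our target is

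$$F(y\mid x)=\frac{\partial_{\mathcal X}C(u)}{\partial_{\mathcal X}C(1,\dots,1,u_{\mathcal X})}.\tag{2}$$

A family of identifying functions $g_{\theta,t}$ defines regression functions $\theta_t^*(x)$ through

$$\int g_{\theta,t}(y)\,F(dy\mid x)=0.\tag{3}$$

Any estimator $\widehat F$ can be substituted in (3). If it is supported on the observed responses, we recover the weighted equations of Nagler and Vatter (2024).

### 2.2 Three models

For a node $v$ of a rooted tree with leaves $1,\dots,m$, let $I_v$ be the set of leaves at or below $v$, and $m_v=|I_v|$. Internal nodes have at least two children.

**Nested Archimedean copulas.** Each internal node has an unknown generator $\varphi_v$, a decreasing bijection from $(0,1]$ to $[0,\infty)$. Set $C_j(u)=u_j$ at the leaves and

$$\varphi_v(C_v)=\sum_{c\text{ child of }v}\varphi_v(C_c).$$

The function $C$ at the root is assumed to be a copula. Then $C_v$ is its margin on $I_v$.

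**Simplified vines.** Each edge $e=(i,j\mid D)$ of a regular vine has an unknown bivariate copula density $c_e$. The density of $C$ is $\prod_e c_e(F_{i|D},F_{j|D})$, where $F_{i|D}$ is the conditional distribution function of variable $i$ given those in $D$. We say that the covariates *form a sub-vine* if $i,j\in\mathcal X$ implies $D\subseteq\mathcal X$ for every edge.

**Aggregation trees** (Côté and Genest, 2015). The tree is binary, and $v$ has children $v',v''$. Let $G_v$ be the distribution function of $S_v=\sum_{j\in I_v}Z_j$. Relative to the product of its margins, $Z$ has density

$$\prod_v c_v\{G_{v'}(S_{v'}),G_{v''}(S_{v''})\},\tag{4}$$

with unknown bivariate copula densities $c_v$. In this model, $F(y\mid x)$ is the version defined by (4). The covariates *form a subtree* if $\mathcal X=I_v$ for some node $v$.

## 3. Examples

**Example 1 (Archimedean copula).** Let $d=1$ and let the root be the only internal node. Replacing $H$, $H_X$ and $\Pr$ in (1) by their empirical versions gives

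$$\widehat F(y\mid x)=\frac{\sum_i\mathbb 1\{H_n(Z_i)\le H_n(y,x),\ H_{n,X}(X_i)\ge H_{n,X}(x)\}}{\sum_i\mathbb 1\{H_n(Z_i)\le H_{n,X}(x)\le H_{n,X}(X_i)\}}.\tag{5}$$

**Example 2 (Nesting).** With bivariate Archimedean copulas $C'$ and $C''$, compare $C'\{C''(u_Y,u_{X_1}),u_{X_2}\}$ and $C'\{u_Y,C''(u_{X_1},u_{X_2})\}$. In the first, both internal nodes have the response below them. In the second, the inner node has only covariates below it.

**Example 3 (Vines).** The covariates form a sub-vine in the D-vine $Y-X_1-X_2$, but not in $X_1-Y-X_2$. For $d=1$, the condition says that the response is in no conditioning set.

## 4. Asymptotic theory

### 4.1 Setup and notation

Fix $\eta\in(0,1/4]$ and $\alpha\in[0,4^{-m}/2]$. Call $x$ *central* if all its marginal probabilities lie in $[\eta,1-\eta]$. Define

$$\|\widehat F-F\|=\sup\{|\widehat F(y\mid x)-F(y\mid x)|:\ x\text{ central},\ H(y,x)\ge\alpha\}.$$

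If $\alpha=0$, the supremum runs over all $y$. If $\alpha>0$, the lower tail is trimmed. The minimax risk over a class of distributions is $R_n=\inf_{\widehat F}\sup_P \mathrm E_P\|\widehat F-F\|$. Put

$$r_{n,0}=n^{-1/2},\qquad r_{n,\kappa}=(\log n/n)^{s/(2s+\kappa)},\quad\kappa=1,2.$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the structure, $s$, $\eta$, $\alpha$ and the bound $M$ of Appendix A.

### 4.2 Main results

**Theorem 1 (Nested Archimedean copulas).**

*(i) If every internal node has a response below it, then $R_n\asymp n^{-1/2}$ over the class (A1).*

*(ii) Otherwise, $R_n\asymp r_{n,1}$ over the class (A1)–(A2).*

Part (i) places no bound on the modulus of continuity of the copula density. It also holds over the smaller class (A1)–(A2), so the condition on the tree is necessary and sufficient there.

The result comes from counting derivatives. The density involves $m_v$ derivatives of $\varphi_v$. If a response lies below $v$, then (2) involves at most $m_v-1$. We show that all derivatives up to that order are estimable at rate $n^{-1/2}$, in every tree. The difficulty is that the equations identifying them contain top-order derivatives of other generators, which are not estimable at that rate. These turn out to depend on disjoint sets of variables, so integration by parts removes them one at a time.

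**Theorem 2 (Simplified vines).** *Over the class (A3), $R_n\asymp r_{n,1}$ if the covariates form a sub-vine, and $R_n\asymp r_{n,2}$ otherwise.*

**Theorem 3 (Aggregation trees).** *Over the class (A3), $R_n\asymp r_{n,1}$ if the covariates form a subtree, and $R_n\asymp r_{n,2}$ otherwise.*

In all three theorems, the rate is attained by a proper distribution function $\widehat F(\cdot\mid x)$. Solutions of different estimating equations are therefore coherent. For $d=1$, the estimators of Theorem 1 are supported on the observed responses.

### 4.3 Examples continued

The two models of Example 2 have $\kappa=0$ and $\kappa=1$. Those of Example 3 have $\kappa=1$ and $\kappa=2$. For Example 1, the explicit estimator suffices.

**Proposition 1 (Counting estimator).** *In Example 1, let $\psi=\varphi^{-1}$ have $p+1$ continuous derivatives on $(0,\infty)$. Suppose $\psi'$ and $\psi^{(p)}$ never vanish, and $\psi^{(p+1)}/\psi'$ is bounded on $[z,\infty)$ for each $z>0$. Then (1) holds for central $x$, and (5) satisfies $\|\widehat F-F\|=O_P(n^{-1/2})$ with $\alpha=0$.*

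These conditions hold for every completely monotone generator, including those of Clayton and Gumbel.

**Corollary 1 (Estimating equations).** *Let $d=1$, and let $\widehat F$ be the estimator from one of Theorems 1–3, with rate $r_{n,\kappa}$. Put*

$$\widehat\theta_t(x)=\sup\Big\{\theta\in\Theta:\int g_{\theta,t}(y)\,\widehat F(dy\mid x)>0\Big\},\qquad\sup\emptyset=\min\Theta.$$

*Under (A4) and the assumptions of that theorem,*

$$\mathrm E\sup_{t}\sup_{x\text{ central}}|\widehat\theta_t(x)-\theta^*_t(x)|\lesssim r_{n,\kappa}.$$

*For $\alpha=0$ and the conditional mean of a response in $[0,1]$, this rate is minimax.*

## 5. Discussion

For non-nested Archimedean copulas, Genest and Rivest (1993) and Genest et al. (2011) estimate the generator through the distribution of $H(Z)$. Barbe et al. (1996) express that distribution through $m-1$ derivatives of the generator and study its empirical process. Root-$n$ estimability of these derivatives in the non-nested case is implicit in their work, and our statistics are weighted versions of theirs. The proof of (1) uses the representation of McNeil and Nešlehová (2009). Kasper et al. (2021) obtain consistent estimators of conditional distributions in the bivariate case. For nested copulas, Hofert and Pham (2013) derive densities and Segers and Uyttendaele (2014) estimate the tree. A related root-$n$ effect occurs in transformation models (Chiappori et al., 2015), where it concerns the transformation but not the regression function.

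For simplified vines, Nagler and Czado (2016) obtain the bivariate rate for the density. Tepegjozova et al. (2022) prove consistency of nonparametric quantile estimators. Our Lemma 4(a) is a simple instance of regression on generated covariates (Mammen et al., 2012).

To our knowledge, the following are new.

- Regression at the parametric rate in nonparametric nested Archimedean models, with a characterization of the trees that allow it.
- Matching upper and lower regression rates for every structure in all three models, including multivariate responses.
- A statistical reason for keeping the response out of the conditioning sets of a vine. Kraus and Czado (2017) and Chang and Joe (2019) do so to obtain closed forms. By Theorem 2, exactly these vines attain the univariate minimax rate when $d=1$.

The results have limits. We derive no limiting distributions, and do not adapt to $s$, $M$ or the structure. Apart from (5), the estimators are not designed for computation. The lower bounds are worst-case statements, and the one with $\kappa=2$ for aggregation trees uses nearly discrete response margins. Nested Clayton and Gumbel copulas are covered only with $\alpha>0$, and (A3) excludes unbounded pair-copula densities.

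## Appendix A. Assumptions

Fix $M\ge2$ and $s\ge1$. The $s$-Hölder norm is the maximum of the supremum norms of the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$. Write

$$\Phi_v(\ell)=-\varphi_v(e^\ell),\qquad \delta_k=\eta(8m)^{k-m},\qquad J=[\log\alpha-3,\,-\delta_0].$$

If $\alpha=0$, intervals such as $J$ are half-lines.

**(A1)** $C$ is a nested Archimedean copula on the given tree. Each $\Phi_v$ has $m_v$ continuous derivatives on $(-\infty,0)$, with $\Phi_v'>0$. On $J$, we have $\Phi_v'\ge1/M$ and $|\Phi_v^{(k)}|\le M$ for $1\le k\le m_v$. The density of $C_{\mathcal X}$ is at least $1/M$ on $[\eta,1-\eta]^p$.

**(A2)** Each $\Phi_v^{(m_v)}$ has $s$-Hölder norm at most $M$ on $J$.

**(A3)** The distribution follows the given vine or aggregation tree. Each pair-copula density is at least $1/M$ and has $s$-Hölder norm at most $M$ on $[0,1]^2$.

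**(A4)** $\Theta$ is a compact interval, and each $g_{\theta,t}$ has total variation at most $M$ in $y$. For all $t$, central $x$ and $\theta\in\Theta$, we have $\theta_t^*(x)\in\Theta$ and

$$\operatorname{sign}\{\theta_t^*(x)-\theta\}\int g_{\theta,t}(y)F(dy\mid x)\ge|\theta-\theta_t^*(x)|/M.$$

If $\alpha>0$, all $g_{\theta,t}$ are constant on some $(-\infty,y_0]$, where $H(y_0,x)\ge\alpha$ for central $x$.

For $\alpha>0$, the interval $J$ is compact. The bounds on the generators then hold, with some $M$, for every smooth strict generator with nonvanishing derivative. For $\alpha=0$, they are a lower-tail condition, satisfied by the Frank, Joe and Ali–Mikhail–Haq generators. With $\alpha=0$, (A4) covers means and expectiles of bounded responses, at levels away from 0 and 1. It also covers quantiles in $\Theta$ when the conditional density is bounded below there, provided $\Theta\subset(y_0,\infty)$ if $\alpha>0$.

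## Appendix B. Proofs

"With high probability" means with probability $1-O(1/n)$, uniformly over the class. Since the loss is at most one, the complementary event is negligible. Minimizers are taken up to an error $1/n$ from a countable dense subset.

We use the following standard bound. For $N$ independent observations and a bounded VC-subgraph class, the supremum of the centered sums has mean $O(\sqrt N)$. It is $O(\sqrt{N\log n})$ with probability $1-O(n^{-2})$. This follows from symmetrization, the entropy bound (van der Vaart and Wellner, 1996, Section 2.14) and the bounded difference inequality.

### B.1 Derivatives of a nested copula

In Sections B.1–B.4, derivatives are taken in the coordinates $\ell_j=\log u_j$. With $L_v=\log C_v$, we have $\Phi_v(L_v)=\sum_c\Phi_v(L_c)$, and $L_v\le L_c$ for each child $c$. For $i\in I_v$,

$$\partial_iL_v=\prod_{(w,c)}\frac{\Phi_w'(L_c)}{\Phi_w'(L_w)},\tag{6}$$

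where the product runs over the parent–child pairs on the path from $v$ to $i$.

A *factor* is a function $\Phi_w^{(j)}(L_c)$ with $j\ge1$, or $1/\Phi_w'(L_c)$, where $c$ is $w$ or a child of $w$. Its *argument* is $L_c$. Its *order* is $j$, or one for a reciprocal. It is *critical* if $j=m_w$. A *monomial* is a signed product of factors. When the arguments lie in $J$, all factors are bounded, noncritical ones have bounded derivatives, and (6) is bounded away from zero.

**Lemma 1.** *For $B\subseteq I_v$ with $|B|=k\ge1$, the function $e^{-L_v}\partial_Be^{L_v}$ is a sum of monomials in the generators at or below $v$. The form of the sum depends only on the tree, $v$ and $B$. Moreover:*

*(a) A factor with argument $L_c$ has order at most $|B\cap I_c|$. In particular, a critical factor of $w$ has argument $L_w$ and requires $I_w\subseteq B$.*

*(b) The critical factors in one monomial belong to nodes with pairwise disjoint leaf sets.*

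*(c) If $B$ meets two children of $v$, the only monomial with a factor of order $k$ is*

$$-\Phi_v^{(k)}(L_v)\,\mu,\qquad\mu=\frac{\prod_{i\in B}\partial_iL_v}{\Phi_v'(L_v)}.$$

*Proof.* Order $B$ and differentiate one leaf at a time. In each term of the product rule, $\partial_i$ hits either $e^{L_v}$ or one factor whose argument depends on $\ell_i$. A hit raises the order of that factor by one. When $1/\Phi'$ becomes $-\Phi''/\Phi'^2$, we regard $\Phi''$ as its successor. By (6), all other new factors have order one and arguments depending on $\ell_i$.

Thus a factor of order $j$ with argument $L_c$ has been hit by $j-1$ leaves of $B\cap I_c$. The first leaf of $B\cap I_c$ is not among them, because no factor with that argument existed earlier. This proves (a).

A critical factor of $w$ has been hit by every leaf of $I_w$ except the first. Leaf sets are nested or disjoint. If two critical factors had $I_{w'}\subseteq I_w$, the last leaf of $I_{w'}$ would have hit both, which is impossible. This proves (b).

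In (c), a factor of order $k$ must have argument $L_v$. It must be created by the first derivative, as $1/\Phi_v'(L_v)$, and be hit by all later ones. This gives the stated monomial. ∎

### B.2 The estimator

For each internal node $v$ and $1\le k\le m_v-1$, fix $B\subset I_v$ with $|B|=k$ and a leaf $a\in I_v\setminus B$. Put $A=B\cup\{a\}$. We require that $A$ meets two children of $v$ if $k=1$, and that $B$ does if $k\ge2$. Fix a smooth probability density $\omega=\omega_{v,k}$ supported in $[-2\delta_{k-1},-\delta_{k-1}]^B$. Define

$$T_{v,k}(t;C)=\mathrm E_C[\omega(\log U_B)\,\mathbb 1\{C_A(U_A)\le t\}].$$

With $J_k=[\log\alpha-2,-\delta_k]$, let

$$\Delta(C,\widetilde C)=\|C-\widetilde C\|_\infty+\max_{v,k}\sup_{\log t\in J_k}|T_{v,k}(t;C)-T_{v,k}(t;\widetilde C)|.$$

Estimate $C$ by the empirical copula, and $T_{v,k}$ by

$$\widehat T_{v,k}(t)=\frac1n\sum_i\omega(\log\widehat U_{i,B})\,\mathbb 1\{H_{n,A}(Z_{i,A})\le t\},$$

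where $\widehat U_i$ is obtained from the empirical margins. Let $\widehat C$ be the member of the class closest to these estimates in the distance defining $\Delta$. Let $\widehat F$ be (2), computed from $\widehat C$ and the empirical margins. Where this ratio is undefined, use the empirical distribution of $Y$.

We need an integral formula for $T_{v,k}$. Set $\ell_j=0$ outside $A$. On the support of $\omega$, the Fréchet bound gives $C_B\ge1-\delta_k/4$. Hence, for $t=e^\tau\in[\alpha e^{-3},1-\delta_k/2]$, there is a unique value $\ell_a=\sigma(\tau,\ell_B)$ with $L_v=\tau$. Copulas are 1-Lipschitz in each coordinate, so $\sigma\le-\delta_k/4$. At $(\sigma,\ell_B)$, every node $c$ at or below $v$ that meets $A$ therefore satisfies

$$\tau\le L_c\le-\delta_{k-1}.\tag{7}$$

Since $\{L_v\le\tau\}=\{\ell_a\le\sigma\}$, integrating out $\ell_a$ gives

$$T_{v,k}(e^\tau;C)=\int\omega(\ell_B)\,(\partial_Be^{L_v})(\sigma,\ell_B)\,d\ell_B.\tag{8}$$

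**Lemma 2.** *We have $\mathrm E\Delta(\widehat C,C)\lesssim n^{-1/2}$, and $\Delta(\widehat C,C)\lesssim(\log n/n)^{1/2}$ with high probability.*

*Proof.* By Lemma 1(a), the factors in (8) that depend on $\ell_a$ are noncritical. Also, $\partial\sigma/\partial\tau$ is bounded. So $T_{v,k}(t;C)$ is $t$ times a bounded Lipschitz function of $\log t$. It is thus Lipschitz on $[\alpha e^{-3},1-\delta_k/2]$, and it vanishes for $t\le0$.

Let $\varepsilon_0=\|H_n-H\|_\infty$. Replacing $\widehat U_i$ by $U_i$ inside $\omega$ changes $\widehat T_{v,k}$ by $O(\varepsilon_0)$. The indicator lies between $\mathbb 1\{C_A(U_{i,A})\le t\pm\varepsilon_0\}$. Hence the error of $\widehat T_{v,k}$ on $\log t\in J_k$ is at most $O(\varepsilon_0)$ plus the supremum of centered averages over a bounded VC-subgraph class. The empirical copula has error $O(\varepsilon_0+1/n)$. The standard bound and the triangle inequality finish the proof. ∎

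### B.3 Upper bound in Theorem 1(i)

Multiplying a generator by a constant does not change the copula. We normalize so that $\int\omega_{v,1}\Phi_v'=1$, which replaces $M$ by $M^2$. The next lemma holds for every tree.

**Lemma 3 (Stability).** *If $C$ and $\widetilde C$ satisfy (A1), then for all $v$, $1\le k\le m_v-1$ and $\tau\in J_k$,*

$$|\Phi_v^{(k)}(\tau)-\widetilde\Phi_v^{(k)}(\tau)|\lesssim e^{-\tau}\Delta(C,\widetilde C).$$

*Proof.* Write $\varepsilon=e^{-\tau}\Delta(C,\widetilde C)$. The derivatives are bounded, so we may assume $\varepsilon\le1/2$. We use induction on $k$, for all nodes at once.

For $k=1$ and $B=\{i\}$, we have $\Phi_v(L_v)=\Phi_v(\ell_a)+\Phi_v(\ell_i)$. Then (8) reads $T_{v,1}(e^\tau;C)=e^\tau/\Phi_v'(\tau)$, and the claim follows.

For $k\ge2$, Lemma 1(c) gives

$$e^{-\tau}T_{v,k}(e^\tau;C)=-\Phi_v^{(k)}(\tau)\int\omega\mu+\int\omega\nu.$$

Here $\mu\asymp1$ is a monomial in factors of order one, and $\nu$ is a sum of monomials in factors of order below $k$. Both are evaluated at $(\sigma,\ell_B)$. It suffices to show that the integral of each such monomial changes by $O(\varepsilon)$ when $C$ is replaced by $\widetilde C$.

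*Arguments.* Each $C_c$ is a margin of $C$, and is at least $e^\tau$ at $(\sigma,\ell_B)$. So $|L_c-\widetilde L_c|\le2\varepsilon$ there. In particular,

$$|\widetilde L_v(\sigma,\ell_B)-\widetilde L_v(\widetilde\sigma,\ell_B)|\le2\varepsilon.$$

For $\ell_a$ between $\sigma$ and $\widetilde\sigma$, the arguments on the path from $v$ to $a$ stay in $J$. Thus $\partial_a\widetilde L_c\asymp1$ along this path, and $|\sigma-\widetilde\sigma|\lesssim\varepsilon$. Consequently, $|L_c(\sigma,\ell_B)-\widetilde L_c(\widetilde\sigma,\ell_B)|\lesssim\varepsilon$ for every argument.

*Noncritical factors.* By this bound, (7) and the induction hypothesis, each noncritical factor of order below $k$ changes by $O(\varepsilon)$. As a function of $\ell_B$, it also has bounded first derivatives, because $\partial_i\sigma=-\partial_iL_v/\partial_aL_v$ is bounded.

*Critical factors.* A critical factor of $w$ has $I_w\subseteq B$ and $m_w<k$. For any $i\in I_w$,

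$$\Phi_w^{(m_w)}(L_w)=\frac{\partial_if_w}{\partial_iL_w},\qquad f_w=\Phi_w^{(m_w-1)}(L_w).$$

The function $f_w$ is a noncritical factor, so $|f_w-\widetilde f_w|\lesssim\varepsilon$. By Lemma 1(b) and (6), the monomial can be written as $h\prod_w\partial_{i_w}f_w$. Here $h$ is a monomial in noncritical factors, and the $f_w$ depend on disjoint sets of coordinates.

Replacing $h$ by $\widetilde h$ changes the integral by $O(\varepsilon)$. Now replace each $f_w$ by $\widetilde f_w$ in turn, and integrate the difference by parts in $\ell_{i_w}$. The other terms of the product do not depend on this coordinate, so the derivative falls only on $\omega\widetilde h$. There is no boundary term. Each replacement therefore costs $O(\varepsilon)$. ∎

Now let $\varepsilon=\Delta(\widehat C,C)+\|H_n-H\|_\infty$. We show that $\|\widehat F-F\|\lesssim\varepsilon$, for which we may assume that $\varepsilon$ is below a small constant.

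Let $N=\partial_{\mathcal X}e^{L}$, with $L=\log C$. Then $F(y\mid x)=N(u)/N(1,u_{\mathcal X})$, and the denominator is at least $\eta^p/M$. By Lemma 1, $N$ is $C$ times a sum of monomials. Every argument depends on a covariate, so on the region of the loss it lies in $[\log C(u),-\eta]$. This interval is contained in every $J_k$ with $k<m$. By the condition on the tree, no factor is critical.

Let $\widehat u$ be the empirical version of $u$, so that $|C_c(u)-\widehat C_c(\widehat u)|\le(m+1)\varepsilon$ for all $c$. There are two cases.

- If $C(u)\le2(m+1)\varepsilon$, then $\alpha=0$. All factors are bounded, so both $N(u)$ and $\widehat N(\widehat u)$ are $O(\varepsilon)$.
- Otherwise, the arguments change by $O\{\varepsilon/C(u)\}$. By Lemma 3, so do the factors. Multiplying by $C(u)$ gives $|N(u)-\widehat N(\widehat u)|\lesssim\varepsilon$.

The same bound holds at $(1,u_{\mathcal X})$. Hence $\|\widehat F-F\|\lesssim\varepsilon$, and Lemma 2 completes the proof. ∎

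### B.4 Upper bound in Theorem 1(ii)

Now $N$ contains critical factors $\chi_w(L_w)$, where $\chi_w=\Phi_w^{(m_w)}$ and $I_w\subseteq\mathcal X$. They are Lipschitz by (A2). On the region of the loss, their arguments are at least $-\Lambda$ for a constant $\Lambda\ge1$. For $\alpha>0$, take $\Lambda=-\log\alpha$. For $\alpha=0$, use $C_w(u)\ge C(1,u_{\mathcal X})\gtrsim N(1,u_{\mathcal X})\gtrsim1$.

Put $r=r_{n,1}$. It suffices to estimate each $\chi_w$ within $O(r)$ on $[-\Lambda,-\delta_{m_w}]$, with high probability. Indeed, we can then choose the member of the class that minimizes its $\Delta$-distance to $\widehat C$ plus its uniform distance to these estimates. The true copula achieves $O(r)$, so the last argument of Section B.3 applies with $\varepsilon\asymp r$.

Compute $\widehat C$ and the empirical margins from the first half of the sample, and condition on that half. We treat the nodes $w$ from the leaves upward. Let $k=m_w$, fix $a\in I_w$, and put $B=I_w\setminus\{a\}$. Take a smooth density $\omega$ supported in $[-2\delta_{k-1},-\delta_{k-1}]^B$.

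Consider the points with $\ell_B$ in the support of $\omega$ and $\widehat L_w\in[-\Lambda,-\delta_k]$. As in (7), all fitted arguments lie in $[-\Lambda,-\delta_{k-1}]$. By Lemmas 1–3 and the induction, the density $q$ of $\log U_{I_w}$ satisfies there

$$q=e^{\widehat L_w}\{-\widehat\mu\,\chi_w(\widehat L_w)+\widehat\nu\}+O(r).\tag{9}$$

Here $\widehat\mu$ and $\widehat\nu$ are the terms from Lemma 1(c) for the set $I_w$, computed from $\widehat C$. In $\widehat\nu$, critical factors of lower nodes are replaced by their estimates.

Let $b\asymp(\log n/n)^{1/(2s+1)}$, with $1/b$ an integer. Let $K$ be a smooth kernel on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Reflect it when $\tau$ lies in the upper half of $[-\Lambda,-\delta_k]$. Define

$$\gamma_\tau(\ell)=\omega(\ell_B)\,\frac1bK\Big(\frac{\widehat L_w-\tau}{b}\Big)\frac{\partial_a\widehat L_w}{e^{\widehat L_w}\widehat\mu}.$$

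Changing variables from $\ell_a$ to $\widehat L_w$ shows that $\int|\gamma_\tau|\lesssim1$. With (9), it also gives

$$\chi_w(\tau)=\int\gamma_\tau e^{\widehat L_w}\widehat\nu-\mathrm E\gamma_\tau(\log U)+O(r).$$

The integral is known. We estimate the expectation by averaging $\gamma_\tau(\log\widehat U_i)$ over the second half of the sample.

The function $\gamma_\tau$ is $O(1/b)$ and has Lipschitz constant $O(1/b^2)$. An $O(b)$-neighborhood of its support has volume $O(b)$, and $q$ is bounded and Lipschitz there. Write $\widehat U=\Gamma(U)$, where the $\Gamma_j$ are uniform empirical distribution functions. Let $\overline\Gamma_j$ interpolate $\Gamma_j$ linearly on the grid of mesh $b$. Bernstein's inequality and a union bound give, with high probability,

$$\|\Gamma_j-\overline\Gamma_j\|_\infty\lesssim br,\qquad\|\overline\Gamma_j'-1\|_\infty\lesssim r.$$

In particular, both maps are within $O(r)=O(b)$ of the identity. Replacing $\Gamma$ by $\overline\Gamma$ changes the expectation by $O(b^{-2}\cdot br\cdot b)=O(r)$. On the support of $\gamma_\tau$, the densities of $\overline\Gamma(U)$ and $U$ differ by $O(r)$. So the average has bias $O(r)$.

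Its summands have variance $O(1/b)$. Bernstein's inequality on a grid of mesh $n^{-2}$ in $\tau$ bounds the uniform deviation by $O[\{\log n/(nb)\}^{1/2}]=O(r)$, with high probability. ∎

### B.5 Upper bounds in Theorems 2 and 3

**Lemma 4.** *Suppose we have an iid sample of size $\asymp n$.*

*(a) Let the observations be $(W,\widehat V)\in\mathbb R^q\times[0,1]$, with $\widehat V$ within $O(r_{n,1})$ of a uniform variable. Suppose $\Pr(W\le t\mid\widehat V)=h(t\mid\widehat V)+O(r_{n,1})$ uniformly, where the functions $h(t\mid\cdot)$ have bounded $s$-Hölder norms. Then $h$ can be estimated uniformly within $O(r_{n,1})$, with high probability.*

*(b) Let the observations lie in $[0,1]^2$, within $O\{(\log n/n)^{1/2}\}$ of variables whose density is $c+O(r_{n,2})$, with $c$ as in (A3). Then $c$ can be estimated uniformly within $O(r_{n,2})$, with high probability, by a copula density satisfying (A3).*

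*Proof.* (a) Divide $[0,1]$ into cells of length $b$, a large multiple of $(\log n/n)^{1/(2s+1)}$. In each cell, regress $\mathbb 1(W\le t)$ on polynomials in $\widehat V$ of degree below $s$. Since $s\ge1$, the displacement of $\widehat V$ is a small fraction of $b$. With high probability, each of $2\lceil s\rceil$ equal parts of each cell then contains $\asymp nb$ points. The Gram matrices of the rescaled monomials thus have eigenvalues $\asymp nb$. The least squares weights are $O\{1/(nb)\}$ and reproduce polynomials, so the conditional bias is $O(b^s+r_{n,1})$. Given the $\widehat V_i$, the standard bound controls the noise in all cells by $O[\{\log n/(nb)\}^{1/2}]$.

(b) Project the empirical measure on polynomials of degree below $s$ in squares of side $b\asymp(\log n/n)^{1/(2s+2)}$. The projection kernel is $O(b^{-2})$, with Lipschitz constant $O(b^{-3})$ inside its square. A displacement $\delta$ changes its mean by $O(\delta/b)$, including the contribution of the boundary strip. Here this is $O(r_{n,2})$. The remaining bias is $O(b^s+r_{n,2})$, and Bernstein's inequality bounds the noise by $O[\{\log n/(nb^2)\}^{1/2}]$. Finally, take a nearest admissible density. ∎

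We use two standard facts about regular vines (Kurowicka and Cooke, 2006). Each pair of variables is the conditioned set of exactly one edge. For each edge $(i,j\mid D)$, the set $\{i\}\cup D$ carries a sub-vine, whose last edge has $i$ as a conditioned variable if $D\ne\emptyset$; the same holds for $j$.

Split the sample into $m$ blocks, one for the margins and one for each tree of the vine. At each step, condition on the earlier blocks.

*Vines, $\kappa=1$.* Put $h_e(u\mid u')=\int_0^uc_e(t,u')dt$, so that $F_{i|D\cup\{j\}}=h_e(F_{i|D}\mid F_{j|D})$. Suppose $F_{i|D}$ and $F_{j|D}$ have $[0,1]$-valued estimates with uniform error $O(r_{n,1})$. This is true for $D=\emptyset$. Set $W=\widehat F_{i|D}(Z)$ and $\widehat V=\widehat F_{j|D}(Z)$. Given $(Z_j,Z_D)$, the variable $F_{i|D}(Z)$ has distribution function $h_e\{\cdot\mid F_{j|D}(Z)\}$, and $h_e$ is Lipschitz. So Lemma 4(a) applies. Then $\widehat h_e(\widehat F_{i|D}\mid\widehat F_{j|D})$, clipped to $[0,1]$, has uniform error $O(r_{n,1})$. The same holds with $i$ and $j$ exchanged, which continues the induction.

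If the covariates form a sub-vine, the last edge has a response among its conditioned variables. Removing that response leaves a vine with the same property. We can therefore order the responses so that the distribution function of each $Y_k$ given $(Y_1,\dots,Y_{k-1},X)$ is among those just estimated. Replace each estimate by a nearest distribution function, and compose the resulting kernels.

To bound the error at $y$, exchange true and estimated kernels one at a time, keeping the later ones true. The $k$th difference integrates

$$y_k'\mapsto\mathbb 1(y_k'\le y_k)\Pr(Y_{k+1}\le y_{k+1},\dots,Y_d\le y_d\mid y_1',\dots,y_k',x).$$

This function has bounded variation, because the copula density is Lipschitz and bounded below. Each exchange thus costs $O(r_{n,1})$.

*Vines, $\kappa=2$.* Suppose the pair-copulas of the earlier trees have admissible estimates with error $O(r_{n,2})$. All maps in the vine recursion are Lipschitz. On the copula scale, the fitted conditional distribution functions and conditional densities therefore have error $O(r_{n,2})$, and the densities are bounded below.

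Given $U_D$, change variables from $(U_i,U_j)$ to $\{\widehat F_{i|D}(U),\widehat F_{j|D}(U)\}$. The new pair has density

$$c_e(F_{i|D},F_{j|D})\,\frac{f_{i|D}f_{j|D}}{\widehat f_{i|D}\widehat f_{j|D}}=c_e(\widehat F_{i|D},\widehat F_{j|D})+O(r_{n,2}).$$

Using empirical margins displaces the pair by $O\{(\log n/n)^{1/2}\}$. So Lemma 4(b) continues the induction. The fitted copula density has error $O(r_{n,2})$, and hence so does (2).

*Aggregation trees, $\kappa=2$.* Estimate all $G_v$ empirically on one half of the sample, and all $c_v$ by Lemma 4(b) on the other. Insert them in (4), relative to the product of the empirical margins. The integrand has uniform error $O(r_{n,2})$. The true integrand is bounded below. It also has bounded variation in each $y_j$, since its terms are Lipschitz functions of monotone functions of $y_j$. Exchanging empirical and true margins one at a time therefore costs $O\{(\log n/n)^{1/2}\}$.

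*Aggregation trees, $\kappa=1$.* Let $I_{v_0}=\mathcal X$, and let $v_1,v_2,\dots$ be the successive ancestors of $v_0$. The child $o_k\ne v_{k-1}$ of $v_k$ has only responses below it. Put $W_k=(Z_{I_{o_k}},S_{o_k})$. Given the variables below $v_{k-1}$, its distribution function is $h_k\{\cdot\mid G_{v_{k-1}}(S_{v_{k-1}})\}$, where

$$h_k(t\mid u')=\mathrm E[\mathbb 1(W_k\le t)\,c_{v_k}\{G_{o_k}(S_{o_k}),u'\}].$$

Lemma 4(a) estimates $h_k$ within $O(r_{n,1})$. Replace the estimate by a nearest distribution function of a vector $(z,\sum_jz_j)$, and compose the kernels using the empirical $G_v$.

Exchange the kernels one at a time as before. The $k$th integrand is an orthant indicator in $Z_{I_{o_k}}$ times a function of $S_{o_k}$. By (4), that function is continuous and has bounded variation. The integrand is thus a signed mixture, of bounded mass, of orthant indicators in $W_k$. Each exchange costs $O(r_{n,1})$. ∎

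### B.6 Lower bounds

For $\kappa=0$, take the independence copula, and give $Y_1$ one of the densities $1\pm n^{-1/2}(1-2y)/2$ on $[0,1]$. The Kullback–Leibler divergence between the two samples is bounded. The values of $\Pr(Y_1\le1/2\mid X=x)$ differ by a multiple of $n^{-1/2}$. The two-point method gives $R_n\gtrsim n^{-1/2}$.

For $\kappa=1,2$, let $b\asymp(\log n/n)^{1/(2s+\kappa)}$, and let $\lambda,\epsilon>0$ be small constants. We construct $P_0$ and $\asymp1/b$ alternatives $P_l$. They have common margins, and densities at least $1/2$ relative to the product of these margins. Each $P_l$ comes with a point $x_l$ whose marginal probabilities lie in $[1/4,3/4]$. For large $n$, the following will hold.

1. The divergence of $P_l$ from $P_0$ is $O(\epsilon^2b^{2s+\kappa})$.
2. Under $P_l$, the density of $U_1$ given $X=x_l$ is proportional to that under $P_0$, times $1+\epsilon b^s\{\zeta(u_1)+o(1)\}$. Here $\zeta$ is bounded, monotone and nonconstant, and the remainder is in $L^1$. Under every other alternative, the multiplier is $1+o(b^s)$.

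By property 2, $P_l$ moves $\Pr(U_1\le1/2\mid X=x_l)$ by

$$\epsilon b^s[\operatorname{cov}\{\mathbb 1(U_1\le1/2),\zeta(U_1)\mid X=x_l\}+o(1)],$$

and the other alternatives move it by $o(b^s)$. The covariance is nonzero. In the constructions below it is constant or continuous in $x_l$, so it is bounded away from zero. These evaluation points satisfy $H\ge4^{-m}/2\ge\alpha$. The hypotheses are therefore separated by a multiple of $b^s$.

By property 1 and for small $\epsilon$, the $n$-sample divergences are at most one tenth of the logarithm of the number of alternatives. Under these two conditions, Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives $R_n\gtrsim b^s\asymp r_{n,\kappa}$. Margins are uniform unless stated otherwise.

*Nested Archimedean copulas.* Put $\Psi(z)=(1-\lambda)e^z+\lambda e^{2z}$ for $z\le0$, and $\Phi=(\log\Psi)^{-1}$. Under $P_0$, every node has $\Phi_v=\Phi$. In the coordinates $z_j=\Phi(\log u_j)$, the distribution function is $\Psi(\sum z_j)$ and the density is $\Psi^{(m)}(\sum z_j)$. Both $\Phi'$ and the copula density are $1+O(\lambda)$, and the higher derivatives of $\Phi$ are $O(\lambda)$. So (A1)–(A2) hold with slack.

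Choose a node $w$ whose children are all covariate leaves. Put $k=m_w$ and $t=\sum_{j\in I_w}z_j$. Let $\xi$ be smooth and supported in $(-1,1)$, with $\xi^{(k)}(0)=1$. Choose points $x_l$ whose values $t_l$ of $t$ are spaced $2b$ apart. For $P_l$, set

$$\Phi_w=(\mathrm{id}+\pi)\circ\Phi,\qquad\pi(z)=\epsilon b^{k+s}\xi\{(z-t_l)/b\}.$$

This changes the norms in (A1)–(A2) by $O(\epsilon)$. The distribution function becomes $\Psi(S+\sum_{j\notin I_w}z_j)$, where

$$S=(\mathrm{id}+\pi)^{-1}\Big\{t+\sum_{j\in I_w}\pi(z_j)\Big\}.$$

After rescaling by $b$, the map $\mathrm{id}+\pi$ is $\mathrm{id}+\rho\xi$ with $\rho=\epsilon b^{k+s-1}$. Its inverse is $\mathrm{id}-\rho\xi+O(\rho^2)$ in $C^{k+1}$. Hence $S-t$ and its mixed derivatives of order below $k$ are $O(b^{s+1})$, while

$$\partial_{I_w}S=-\pi^{(k)}(t)+O(b^{s+1}).$$

All $\Psi^{(j)}(z)$ are of order $e^z$. By the chain rule,

$$\frac{dP_l}{dP_0}=1-\frac{\Psi^{(m-k+1)}}{\Psi^{(m)}}\Big(\sum_jz_j\Big)\,\pi^{(k)}(t)+O(b^{s+1}).$$

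This tends to one uniformly, so the perturbed function is a copula in the class. Since $t$ has a bounded density, property 1 follows. The same formula holds for the margin $(Y_1,X)$, with $p+1$ in place of $m$. As $k\ge2$, the ratio $\Psi^{(p+2-k)}/\Psi^{(p+1)}$ is strictly decreasing. This gives property 2.

From now on, $\xi$ is smooth and supported in $(-1,1)$, with $\int\xi=0$ and $\xi(0)=1$. The centers $u_l'$ are spaced $2b$ apart. Pair-copulas not mentioned are independence copulas, and $P_0$ corresponds to $\epsilon=0$. We use

$$c_l^{(1)}(u,u')=1+\epsilon b^s(1-2u)\,\xi\Big(\frac{u'-u_l'}b\Big),\qquad c_l^{(2)}(u,u')=1+\epsilon b^s\xi\Big(\frac{u-u_0}b\Big)\xi\Big(\frac{u'-u_l'}b\Big).$$

These satisfy (A3). Property 1 follows from $\iint(c_l^{(\kappa)}-1)^2\lesssim\epsilon^2b^{2s+\kappa}$.

*Vines, $\kappa=1$.* Some edge of the first tree joins a response, say $Y_1$, to a covariate. Give it the density $c_l^{(1)}$, and set that covariate to $u_l'$. Property 2 holds with $\zeta(u)=1-2u$.

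*Vines, $\kappa=2$.* There is an edge $e=(i,j\mid D)$ with $i,j\in\mathcal X$ and a response, say $Y_1$, in $D$. The sub-vine on $\{i\}\cup D$ contains the edge with conditioned set $\{i,1\}$. Give that edge the density $1+\lambda(1-2u_i)f(u_1)$. Here $f$ is smooth and nonincreasing, has integral zero, and equals one exactly on $[0,1/2]$. Give $e$ the density $c_l^{(2)}$. Its arguments are

$$F_{i|D}=u_i+\lambda u_i(1-u_i)f(u_1),\qquad F_{j|D}=u_j.$$

Take $u_0=1/2+\lambda/4$, and let $x_l$ have $u_i=1/2$ and $u_j=u_l'$. The multiplier is $1+\epsilon b^s\xi[\lambda\{f(u_1)-1\}/(4b)]$. By dominated convergence, property 2 holds with $\zeta=\mathbb 1_{[0,1/2]}$.

*Aggregation trees, $\kappa=1$.* Put $c_l^{(1)}$ at $v_1$, with the covariates in the second argument, and let $Y_1$ lie below $o_1$. Choose $x_l$ so that this argument equals $u_l'$. Property 2 holds with $\zeta(u)=\mathrm E\{1-2G_{o_1}(S_{o_1})\mid U_1=u\}$, which is strictly decreasing.

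*Aggregation trees, $\kappa=2$.* Let $v$ be the lowest common ancestor of the covariates. Both its children have covariates below them. One child, say $v'$, also has a response, say $Y_1$. Let $Y_1$ be an equal mixture of the uniform laws on $[0,b^2]$ and $[1/8,1/8+b^2]$. Let the other responses be uniform on $[0,b^2]$. Then $G_{v'}$ and $G_{v''}$ are 1-Lipschitz.

Put $c_l^{(2)}$ at $v$. Fix the covariates below $v'$ at $1/2$, and let $u_0$ be the value of $G_{v'}$ at their sum. Choose the other covariates so that $G_{v''}$ at their sum equals $u_l'$. On the first component of $Y_1$, the arguments of $c_l^{(2)}$ are $(u_0,u_l')+O(b^2)$. On the second, the first argument is bounded away from $u_0$. Property 2 holds with $\zeta=\mathbb 1_{[0,1/2]}$.

This completes the proofs of Theorems 1–3. ∎

### B.7 Proofs of Proposition 1 and Corollary 1

*Proposition 1.* The variables $E_j=\varphi(U_j)$ have joint survival function $\psi(\sum e_j)$. On the event $E_1\ge e_1$, the vector $E_{\mathcal X}$ therefore has subdensity $|\psi^{(p)}(e_1+\sum_{\mathcal X}e_j)|$. With $\rho(t)=|\psi^{(p)}\{\varphi(t)\}|$, this gives

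$$F(y\mid x)=\rho\{H(y,x)\}/\rho\{H_X(x)\}.$$

For $t\le t'$, take $e_1=\varphi(t)-\sum_{\mathcal X}e_j$ and integrate over the simplex $\sum_{\mathcal X}e_j\le\varphi(t')$. We obtain

$$Q(t,t'):=\Pr\{H(Z)\le t,\ H_X(X)\ge t'\}=\rho(t)\,\varphi(t')^p/p!,$$

which proves (1).

For $t>t'$, we have $Q(t,t')=Q(t,t)+\Pr\{t'\le H_X(X)<t\}$. The variable $H_X(X)$ has a locally bounded density on $(0,1)$. Also, $|\rho'|=|\psi^{(p+1)}/\psi'|\circ\varphi$ is bounded on $(0,t_0]$ for each $t_0<1$. So $Q$ is Lipschitz when $t$ stays away from one and $t'$ lies in a compact subset of $(0,1)$.

Let $Q_n$ be the empirical version of $Q$ based on the true $H$, and $\varepsilon_0=\|H_n-H\|_\infty$. The numerator of (5), divided by $n$, lies between $Q_n\{H(y,x)\mp2\varepsilon_0,H_X(x)\pm2\varepsilon_0\}$. It thus has uniform error $O_P(n^{-1/2})$. The denominator is the case $y=\infty$, and its limit is bounded away from zero over central $x$. ∎

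*Corollary 1.* Integration by parts and (A4) show that the fitted estimating function differs from the true one by $O(\|\widehat F-F\|)$, uniformly. It therefore has the sign of $\theta_t^*(x)-\theta$ whenever $|\theta-\theta_t^*(x)|$ exceeds a constant multiple of $\|\widehat F-F\|$. This gives the upper bound. In each construction of Section B.6, the response lies in $[0,1]$, and the monotone multiplier shifts its conditional mean by a multiple of $r_{n,\kappa}$. The same arguments then give the lower bound. ∎
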